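# White-box vs Black-box: One Loss Gives Half the Optimal Advantage in Membership Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference asks whether a given sample was used to train a model. When the parameters follow a Gibbs posterior, it is widely held that the loss of the sample carries all the relevant information. We show that this is false, and prove a sharp replacement. In every well-specified Bayesian model, of any size and architecture, each white-box attack splits into two threshold attacks on a single loss value. This holds even if the white-box attacker knows all the other training samples. Hence a loss threshold achieves half of the optimal advantage, and $(\epsilon,\delta)$-privacy against loss thresholds implies $(2\epsilon,(1+e^\epsilon)\delta)$-privacy against the strongest attacker. Both factors of 2 are optimal. One shadow model suffices up to a logarithmic factor. For arbitrary data and temperature, we determine the worst-case gap, up to a constant, in terms of how often retrained models disagree.

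## 1. Introduction

Jebreel et al. (2026) confine their review of membership inference to black-box attacks, in part because "*the optimal attack strategy is primarily based on the loss function of the model, making black-box attacks nearly as effective as their white-box counterparts*". This belief goes back to Sablayrolles et al. (2019). They model training as sampling from a Gibbs posterior, and conclude that the parameters reveal nothing about the membership of a sample beyond its loss. Privacy audits depend on such a statement: an auditor who sees a loss attack fail would like to conclude that every attack fails.

We distinguish three attackers. Each knows the learning procedure, the data distribution and the candidate sample. In addition:

*(i)* the *black-box* attacker sees one number, the loss of the model on the candidate;

*(ii)* the *white-box* attacker sees all the parameters;

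*(iii)* the *informed* attacker sees the parameters and all the other training samples, as in differential privacy.

The argument for the equivalence of (i) and (ii) has a gap. The informed attacker does compare the loss to a threshold, but this threshold depends on the other training samples. The parameters carry information about those samples, and therefore about the threshold. We show that this can make white-box attacks almost perfect while black-box attacks are almost useless.

In Bayesian learning, however, the true parameter is itself a draw from the posterior. It behaves as a second model trained on exactly the same private data, and an attacker who knows the data distribution knows its loss. We show that comparing the two losses recovers half of what the informed attacker can do.

We prove the following results, with no asymptotics or dependence on the dimension in the guarantees:

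- In any well-specified Bayesian model, every informed attack splits into two loss-threshold attacks. The three attackers are thus equivalent up to a factor of 2, in advantage and in $\epsilon$. Neither factor can be improved.
- Knowledge of the data distribution can be replaced by a single shadow model, at the cost of a logarithmic factor in the advantage.
- For any Gibbs posterior and any data distribution, the gap is bounded by a disagreement ratio between retrained models, times a logarithm. This bound is tight. For bounded exp-concave losses, the ratio is bounded for all data distributions.

Section 2 discusses earlier work. Section 3 sets up the model, proves the main theorem and relates it to differential privacy. Section 4 removes first the knowledge of the distribution, and then the assumption on it. Section 5 collects the resulting attacks, and Section 6 gives examples that delimit the results.

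## 2. Related work

**Optimality of the loss.** Yeom et al. (2018) turn the generalization gap of a bounded loss into an attack. Sablayrolles et al. (2019) derive the optimal informed attack on a Gibbs posterior. They obtain a per-sample threshold attack, MAST, by assuming that the posterior does not depend on the other samples. Ye et al. (2022) and Lassila et al. (2025) also justify loss attacks by approximations; the latter's exact formula retains the conditioning on the parameters.

The closest rigorous general comparison we know follows from Wang et al. (2016), who identify the average KL privacy loss of a Gibbs posterior with its generalization gap. With Pinsker's inequality, a loss in $[0,B]$ and temperature $T$, a black-box advantage $a$ bounds the informed advantage by $O(\sqrt{Ba/T})$. Our bounds are linear or nearly linear in $a$, and allow unbounded losses.

**Stronger attackers.** Leino & Fredrikson (2020) and Suri et al. (2024) design attacks that use the parameters. Suri et al. attribute the gain to SGD not following a Gibbs posterior. Our separations hold within the Gibbs model. Nasr et al. (2021) measure empirically how the audited $\epsilon$ grows with the power of the attacker.

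**Shadow models and reference distributions.** Shadow models are due to Shokri et al. (2017). Watson et al. (2022) subtract their loss from the target's, and Carlini et al. (2022) advocate evaluation at low false positive rates. The ratio between the learned and the true density is used as a score by Sankararaman et al. (2009), Murakonda et al. (2021) and van Breugel et al. (2023). The attacks we analyze are therefore known, and our contribution is their near-optimality. Haghifam et al. (2025) show that attacking a noisy mean can require far more reference samples than training samples. Theorem 3 limits this effect for Bayesian learners.

**Tools.** The exchangeability of the true parameter and a posterior sample is the Nishimori identity (Nishimori, 2001; Zdeborová & Krzakala, 2016). It also underlies the analysis of Thompson sampling (Russo & Van Roy, 2014). The sweep over thresholds in Theorem 4 parallels the analysis of electrical flows on expanders (Florescu et al., 2024).

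## 3. Membership inference model

In this section, we define the learner and the attackers, and then compare the weakest attacker with the strongest (Theorem 1).

### 3.1. Posterior distribution and matched data

The candidate $z$ and the other samples $\mathcal T=(z_1,\dots,z_n)$ are drawn independently from a distribution $\mathcal D$. The learner has a prior $\pi$, a loss $\ell$ with values in $(-\infty,\infty]$, and a temperature $T>0$. Write $L(\theta)=\ell(\theta,z)/T$. The released parameters $\theta$ follow $Q$ if $z$ is not a member ($m=0$) and $P$ if it is ($m=1$), where

$$
Q(d\theta)\propto e^{-\frac1T\sum_{i}\ell(\theta,z_i)}\,\pi(d\theta),\qquad
P(d\theta)=e^{\tau-L(\theta)}\,Q(d\theta). \tag{1}
$$

Here $\tau=-\log\int e^{-L}dQ$. Note that $Q$ depends on $\mathcal T$, while $P$ and $\tau$ depend on $(z,\mathcal T)$. All spaces are standard Borel, and all normalizing constants are assumed positive and finite almost surely.

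**Definition 1 (Matched data).** The data are *matched* to the learner if $\mathcal D=\mathcal D_{\theta^*}$ for a random parameter $\theta^*$ whose conditional law given $(z,\mathcal T)$ is $P$.

The main example is a *well-specified Bayesian model*. There $T=1$, $\ell(\theta,z)=-\log p_\theta(z)$ for a family of densities $p_\theta$, $\theta^*\sim\pi$, and $\mathcal D$ has density $p_{\theta^*}$. Definition 1 is then Bayes' formula. This covers classifiers trained with cross-entropy, for any architecture and input distribution, provided the labels come from a network drawn from the prior.

Other losses and temperatures have matched data too, by the planting construction (Zdeborová & Krzakala, 2016). Given a base measure $\mu$, take $\mathcal D_\theta=e^{-\ell(\theta,\cdot)/T}\mu/c(\theta)$ and draw $\theta^*$ proportionally to $c^{n+1}\pi$, whenever these can be normalized.

### 3.2. Attacks

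Let $\mathbb P_m$ be the law of $(z,\mathcal T,\theta^*,\theta)$ given $m$. When $\mathcal D$ is a fixed distribution, $\theta^*$ is omitted.

**Definition 2 (Attacks).** An attack is a function $\phi$ with values in $[0,1]$, the probability of answering "member". It is *black-box* if it depends on $(\theta^*,z,L(\theta))$, *white-box* if it depends on $(\theta^*,z,\theta)$, and *informed* if it may also depend on $\mathcal T$. Its rates are $\mathrm{FPR}=\mathbb E_0\phi$ and $\mathrm{TPR}=\mathbb E_1\phi$, and its advantage is $\mathrm{TPR}-\mathrm{FPR}$.

The optimal advantages are denoted by $A_{\rm bb}\le A_{\rm wb}\le A_{\rm inf}$. We write $A_{\rm bb}(z)$, and so on, when the candidate is fixed.

By Equation (1), the informed likelihood ratio is $e^{\tau-L(\theta)}$. The white-box likelihood ratio is therefore

$$
e^{-L(\theta)}\;\mathbb E_0[e^\tau\mid\theta^*,z,\theta].
$$

Dropping the conditioning on $\theta$ in the second factor would give $A_{\rm bb}=A_{\rm wb}$. Section 6 shows that it cannot be dropped.

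For matched data, we use the score

$$
\boxed{s=L(\theta^*)-L(\theta).} \tag{2}
$$

In the Bayesian case, $s=\log\big(p_\theta(z)/p_{\theta^*}(z)\big)$. A *threshold attack* with threshold $t\in[-\infty,\infty]$ answers "member" if $s>t$, "non-member" if $s<t$, and tosses a coin of fixed bias if $s=t$.

### 3.3. Near-optimal membership inference

**Theorem 1 (Splitting).** *Assume that the data are matched, and consider any informed attack, with $\mathrm{FPR}=\alpha$ and $\mathrm{TPR}=\beta$. There exist $q\in[0,1]$ and two threshold attacks whose rates satisfy, respectively,*

$$
\mathrm{FPR}=\alpha,\ \ \mathrm{TPR}=q
\qquad\text{and}\qquad
\mathrm{FPR}\le1-\beta,\ \ \mathrm{TPR}=1-q .
$$

*Proof.* Let $\mathbb P_2$ be the image of $\mathbb P_0$ under the exchange of $\theta$ and $\theta^*$. The pair $(z,\mathcal T)$ has the same law under $\mathbb P_0$, $\mathbb P_1$ and $\mathbb P_2$. Given this pair, $(\theta^*,\theta)$ has law

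$$
P\otimes Q\ \text{ under }\mathbb P_0,\qquad
P\otimes P\ \text{ under }\mathbb P_1,\qquad
Q\otimes P\ \text{ under }\mathbb P_2. \tag{3}
$$

The loss is finite under $P$, so $s$ is well defined in $[-\infty,\infty]$ under all three laws.

Let $\phi$ be the informed attack. Averaging $\phi$ over $\theta^*\sim P$ preserves both of its rates, so we may assume that it does not depend on $\theta^*$. Equation (3) then gives

$$
\mathbb E_0\phi=\alpha,\qquad \mathbb E_2\phi=\mathbb E_1\phi=\beta. \tag{4}
$$

With respect to $Q\otimes Q$, the first and third laws in (3) have densities $e^{\tau-L(\theta^*)}$ and $e^{\tau-L(\theta)}$. The likelihood ratio of $\mathbb P_2$ to $\mathbb P_0$ is thus $e^s$, in which $\tau$ has cancelled. By the Neyman–Pearson lemma, some threshold attack $\psi(s)$ satisfies $\mathbb E_0\psi(s)=\alpha$ and $\mathbb E_2\psi(s)\ge\beta$. This is the first attack, and we set $q=\mathbb E_1\psi(s)$.

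The exchange of $\theta$ and $\theta^*$ turns $s$ into $-s$, preserves $\mathbb P_1$, and maps $\mathbb P_0$ to $\mathbb P_2$. Hence

$$
\mathbb E_1\psi(-s)=q,\qquad \mathbb E_0\psi(-s)=\mathbb E_2\psi(s)\ge\beta .
$$

The second attack is $1-\psi(-s)$, a threshold attack with the opposite threshold. ∎

The two advantages add up to at least $\beta-\alpha$, so one of them is at least half of it. The next theorem shows that the threshold $0$ always achieves this, and computes its advantage.

**Theorem 2.** *Assume that the data are matched, and let $\Gamma=\mathbb E_0(1-e^s)_+$. The attack with threshold $0$ and a fair coin has advantage exactly $\Gamma/2$, and*

$$
\Gamma/2\le A_{\rm bb}\le A_{\rm wb}\le A_{\rm inf}\le\Gamma .
$$

*In a well-specified Bayesian model, $\Gamma=\mathbb E_0\,\mathrm{TV}(p_{\theta^*},p_\theta)$.*

*Proof.* Since $e^s$ is the likelihood ratio, $\Gamma=\mathrm{TV}(\mathbb P_0,\mathbb P_2)$. Equation (4) then gives $A_{\rm inf}\le\Gamma$.

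The attack $\psi$ of the statement is an optimal test between these two laws, so $\mathbb E_2\psi-\mathbb E_0\psi=\Gamma$. It also satisfies $\psi(s)+\psi(-s)=1$. Exchanging $\theta$ and $\theta^*$ gives $\mathbb E_1\psi=1/2$ and $\mathbb E_0\psi+\mathbb E_2\psi=1$. Thus $\mathbb E_0\psi=(1-\Gamma)/2$, and the advantage is $\Gamma/2$.

In the Bayesian case, under $\mathbb P_0$ the candidate has density $p_{\theta^*}$ given $(\theta^*,\theta)$. Therefore $\Gamma=\mathbb E_0\int(p_{\theta^*}-p_\theta)_+$. ∎

In words, for matched data, **the parameters and all the other training samples together at most double the advantage obtained from one loss.** Conditioning on $z$ preserves Equation (3), so the comparison also holds candidate by candidate.

The result does not come from $L(\theta^*)$ being an accurate estimate of the optimal threshold $\tau$. For a member, the error $\tau-L(\theta^*)$ has the same law as the informed attacker's signal $\tau-L(\theta)$. The error is thus never negligible, but the symmetry between the two limits its cost to a factor of 2.

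### 3.4. Consequences for differential privacy

Theorem 1 applies at every false positive rate, so it also controls rare and confident decisions.

**Definition 3.** A class of attacks is *$(\epsilon,\delta)$-bounded* if each of them satisfies

$$
\mathrm{TPR}\le e^\epsilon\,\mathrm{FPR}+\delta
\qquad\text{and}\qquad
1-\mathrm{FPR}\le e^\epsilon(1-\mathrm{TPR})+\delta .
$$

For informed attacks, this is the testing form of differential privacy (Kairouz et al., 2015), with the dataset drawn from the data distribution instead of chosen in the worst case.

**Property 1.** *For matched data, if threshold attacks are $(\epsilon,\delta)$-bounded, then informed attacks are $(2\epsilon,(1+e^\epsilon)\delta)$-bounded.*

*Proof.* The first attack of Theorem 1 gives $q\le e^\epsilon\alpha+\delta$ and $1-\alpha\le e^\epsilon(1-q)+\delta$. The second gives $\beta\le e^\epsilon q+\delta$ and $1-q\le e^\epsilon(1-\beta)+\delta$. Eliminating $q$, as in the usual proof of group privacy, yields both inequalities. ∎

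Sablayrolles et al. describe a continuum of attackers between membership inference and differential privacy, ordered by their knowledge of $\mathcal T$. For matched data, this whole continuum spans a factor of 2 in $\epsilon$.

## 4. Membership inference under weaker assumptions

The score (2) requires that the data be matched and that $L(\theta^*)$ be known. We now relax each requirement separately.

**Notation.** Let $w(x)=1-e^{-x}$. Let $\Phi(x)=x\log(e/x)$ on $[0,1]$ and $\Phi(x)=1$ for $x\ge1$; this function is concave and nondecreasing. We also write $P$ and $Q$ for the laws of $L$ under these measures. For $t\in(-\infty,\infty]$, put

$$
g(t)=P(L<t)-Q(L<t).
$$

Given $(z,\mathcal T)$, this is the advantage of the rule $L<t$, and $g(\tau)$ is the informed advantage. Writing $g(t)=P(L<t)\,Q(L\ge t)-Q(L<t)\,P(L\ge t)$ and using Equation (1), we get

$$
g(t)=\iint w(b-a)\,\mathbf 1\{a<t\le b\}\;P(da)\,Q(db)\ \ge\ 0. \tag{5}
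$$

### 4.1. One shadow model

The attacker trains $\theta'$ on $n$ fresh samples from $\mathcal D$, and answers "member" if

$$
\boxed{L(\theta)<L(\theta')+u.} \tag{6}
$$

Let $A_{\rm sh}$ be the supremum of its advantage over $u\in\mathbb R$. The offset $u$ depends on neither $z$ nor $\theta^*$.

**Theorem 3.** *For matched data, $A_{\rm inf}\le\Phi(300\,A_{\rm sh})$.*

*Proof.* Draw $(\theta^*,z)$ and set $L_*=L(\theta^*)$. Given this pair, draw two independent copies $(\mathcal T,L_1,L_0)$ and $(\mathcal T',L_1',L_0')$. Each consists of a training set and independent draws from the associated $P$ and $Q$. We take $L_0'$ as the loss of the shadow model.

Given $(z,\mathcal T)$, the triple $(L_1,L_*,L_0)$ has law $P\otimes P\otimes Q$, and $(L_1,L_0)$ is independent of $L_0'$. By Equation (5), the advantage of (6) is

$$
\mathbb E\big[w(L_0-L_1)\,\mathbf 1\{L_1<L_0'+u\le L_0\}\big].
$$

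Fix $r>0$, let $\chi(r)=\mathbb P(|L_0-L_*|\ge r)$, and define the events

$$
E=\{L_1\le L_*\le L_0,\ L_0-L_1\ge r\},\qquad
G=E\cap\{L_*-r/2<L_0'\le L_0+r/2\}.
$$

On $G$, one of the values $L_0'\pm r/2$ lies in $(L_1,L_0]$. Indeed, if $L_0'-r/2$ does not, then it is at most $L_1$, and so $L_1<L_0'+r/2\le L_1+r\le L_0$. Summing the advantages for $u=\pm r/2$ gives

$$
2A_{\rm sh}\ge w(r)\,\mathbb P(G). \tag{7}
$$

*Probability of $E$.* Given $(z,\mathcal T)$, the triple $(L_1,L_*,L_0)$ has density $e^{2\tau-l_1-l_*}$ with respect to the symmetric measure $Q^{\otimes3}$. Sorting the triple in increasing order does not decrease this density. The event that the triple has range at least $r$ therefore has probability at most $6\,\mathbb P(E)$. Hence $\mathbb P(E)\ge\chi(r)/6$.

*Probability of $G$.* Condition on $(\theta^*,z)$. Let $x$ be the conditional probability of $E$, and $y$ that of $|L_0'-L_*|\ge r/2$. Let $E'$ be the analogue of $E$ for the second copy. The event $G$ contains both

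- $E\cap\{|L_0'-L_*|<r/2\}$, which has probability $x(1-y)$, and
- $E\cap E'\cap\{L_0'\le L_0\}$, which has probability at least $x^2/2$ by symmetry.

Averaging these two bounds with weights proportional to $x$ and $2y$ gives $\mathbb P(G\mid\theta^*,z)\ge x^2/(x+2y)$, with $0/0=0$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(G)\ge\frac{(\mathbb Ex)^2}{\mathbb Ex+2\,\mathbb Ey}\ge\frac{(\chi(r)/6)^2}{\chi(r)/6+2\chi(r/2)} .
$$

*Choice of scale.* Let $W=\sup_r w(r)\chi(r)\le1$. Since $w(r)\le2w(r/2)$, we have $w(r)\chi(r/2)\le2W$. Equation (7) gives

$$
2A_{\rm sh}\ge\frac{(w(r)\chi(r)/6)^2}{W/6+4W}.
$$

Taking the supremum over $r$ yields $W\le300A_{\rm sh}$. Finally, by Theorem 2,

$$
A_{\rm inf}\le\Gamma\le\mathbb E\,w(|L_0-L_*|)\le\int_0^1\min(1,W/v)\,dv=\Phi(W). \qquad ∎
$$

### 4.2. Arbitrary data distributions

We now fix any distribution $\mathcal D$ and any candidate $z$. Consider three models trained without $z$. Two of them, with losses $L$ and $L''$, are independent runs on the same set $\mathcal T$. The third, with loss $L'$, is trained on an independent set.

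**Definition 4 (Disagreement ratio).** The ratio $\kappa(z)$ is the smallest $\kappa\ge1$ such that, for all real $t$,

$$
\mathbb P(L\le t<L')\le\kappa\;\mathbb P(L\le t<L'').
$$

This compares disagreement after a change of data with disagreement after a change of random seed. For the predicted labels of deep networks, Jiang et al. (2022) find the two kinds of disagreement to be of similar size.

**Theorem 4.** *Let $A=\sup_t\mathbb E\,g(t)$ be the best advantage on $z$ of a rule $L(\theta)<t$ with constant $t$. For any prior, loss and temperature, if $\kappa(z)\le\kappa<\infty$, then*

$$
A_{\rm inf}(z)\le10\,\Phi(\kappa A).
$$

*Proof.* Since $g\ge0$, the law $P$ is stochastically smaller than $Q$. The integrand in (5) is nonincreasing in $a$, so replacing $P$ by $Q$ can only decrease the integral. Thus, for all $t\in(-\infty,\infty]$,

$$
\mathbb E\big[w(L''-L)\,\mathbf 1\{L<t\le L''\}\big]\le A. \tag{8}
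$$

*A grid of thresholds.* Let $F(t)=\mathbb P(L\le t)$, with $F(\infty)=1$, and fix $\eta\in(0,1/2)$. Let $t_0$ be the least $t$ such that $F(t)\ge\eta$. As long as $p_j=F(t_j)<1-\eta$, let $t_{j+1}$ be the least $t$ such that

$$
F(t)\ge p_j+\frac{p_j(1-p_j)}{2\kappa}.
$$

Each step multiplies the odds $p_j/(1-p_j)$ by at least $1+1/(2\kappa)\ge e^{2/(5\kappa)}$. The construction therefore stops at an index $J\le1+5\kappa\log(1/\eta)$.

For $j<J$, put $\mu_j=\mathbb P(t_j<L<t_{j+1})$ and $w_j=w(t_{j+1}-t_j)$. By construction, $\mu_j\le p_j(1-p_j)/(2\kappa)$. Definition 4 gives

$$
\mathbb P(L\le t_j<L'')\ge p_j(1-p_j)/\kappa\ge2\mu_j .
$$

Removing the event $t_j<L''<t_{j+1}$ leaves $\mathbb P(L\le t_j,\ L''\ge t_{j+1})\ge\mu_j$. Equation (8) at $t_{j+1}$ then gives

$$
w_j\,\mu_j\le A. \tag{9}
$$

*Rounding the informed threshold.* Fix $\mathcal T$. By Equation (1), $g(\tau)\le Q(L>\tau)$, and for $t>\tau$,

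$$
g(\tau)=g(t)+\int w(l-\tau)\,\mathbf 1\{\tau<l<t\}\;Q(dl).
$$

We use the inequality if $\tau\ge t_J$. Otherwise we use the identity at the first grid point above $\tau$. In all cases,

$$
g(\tau)\le\sum_{j\le J}g(t_j)+\sum_{j<J}w_j\,Q(t_j<L<t_{j+1})+Q(L<t_0)+Q(L>t_J).
$$

Taking the expectation over $\mathcal T$ and using (9), we obtain

$$
A_{\rm inf}(z)\le(2J+1)A+2\eta\le10\kappa A\log(1/\eta)+3A+2\eta .
$$

If $0<\kappa A<1/2$, take $\eta=\kappa A$. If $A=0$, let $\eta\to0$. In the remaining case the claimed bound exceeds 1. ∎

If $\kappa(z)\le\kappa$ for all $z$, Jensen's inequality gives $A_{\rm inf}\le10\,\Phi(\kappa A_{\rm bb})$. For convex models, such a bound can hold with no assumption on the data.

**Property 2.** *Let $\pi$ have density proportional to $e^{-V_0}$ on an open convex subset of $\mathbb R^d$, where $V_0$ is $C^2$ and $\nabla^2V_0\succ0$. Assume that the loss of every sample is $C^2$ in $\theta$, varies by at most $B$, and satisfies $\nabla^2\ell\succeq\rho\,\nabla\ell\,\nabla\ell^\top$ for some $\rho>0$. Then, for every $\mathcal D$, $n$ and $z$,*

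$$
\kappa(z)\le1+\frac{e^{B/T}}{\rho T}.
$$

The proof is in Appendix A.1. For logistic regression with a truncated Gaussian prior and $|\langle\theta,x\rangle|\le R$, we can take $B=R$ and $\rho=e^{-R}$. At $T=1$ this gives $\kappa\le1+e^{2R}$, whatever the dimension and the labels.

## 5. Membership inference algorithms

Each of the three attacks below queries the target model once, on the candidate.

| Answer "member" if | Data | Attacker needs | Guarantee, for attack advantage $a$ |
|---|---|---|---|
| $L(\theta)<L(\theta^*)$, fair ties | matched | loss of the true model | $A_{\rm inf}\le2a$ |
| $L(\theta)<L(\theta')+u$, best $u$ | matched | $n$ fresh samples | $A_{\rm inf}\le\Phi(300a)$ |
| $L(\theta)<t(z)$, best $t(z)$ | $\kappa(z)\le\kappa$ | $\mathcal D$ | $A_{\rm inf}\le10\,\Phi(\kappa a)$ |

The first attack needs no tuning. If its accuracy is 52% with balanced membership, no informed attack exceeds 54%. The offset of the second attack can be tuned on tasks simulated from the prior. The third attack is MAST, and both its threshold and the ratio $\kappa(z)$ are defined by losses of retrained models alone.

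## 6. Examples

### 6.1. Well-specified models

**Theorem 5.** *Let $c<2$ and $\alpha>0$. Each of the following holds in some well-specified Bayesian model.*

*(a) $A_{\rm wb}>c\,A_{\rm bb}$.*

*(b) For some $\epsilon>0$, black-box attacks are $(\epsilon,0)$-bounded and informed attacks are not $(c\epsilon,0)$-bounded.*

*(c) Every black-box attack has $\mathrm{TPR}\le2\,\mathrm{FPR}$, while a white-box attack has $\mathrm{FPR}\le\alpha$ and $\mathrm{TPR}\ge1/5$.*

The proofs are in Appendices A.2–A.4. By (a), the factor 2 of Theorem 2 is optimal even when the white-box attacker knows no training sample. By (b), so is the factor 2 of Property 1.

Part (c) shows that both attacks of Theorem 1 are needed. A confident white-box attack implies that the loss confidently identifies members *or* non-members. An audit that reports only the true positive rate at a low false positive rate misses the second case.

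### 6.2. Unmatched data

**Theorem 6.** *(a) For every $\xi>0$, there are a Gibbs posterior and a data distribution with $A_{\rm wb}\ge1-\xi$ and $A_{\rm bb}\le\xi$.*

*(b) For every $\kappa\ge8$ and $0<a\le4/(5\kappa)$, there are a Gibbs posterior, a data distribution and a candidate $z$ such that $\kappa(z)\le\kappa$, $A_{\rm bb}(z)=a$ and $A_{\rm wb}(z)\ge\Phi(\kappa a)/17$.*

The proofs are in Appendices A.5 and A.6. By (a), the Gibbs assumption alone gives no comparison between the two settings. By (b), Theorem 4 is tight up to an absolute constant, including its logarithm.

## 7. Conclusion

The loss is not a sufficient statistic for membership, even for Gibbs posteriors. For well-specified Bayesian learning, it nevertheless gives half the advantage of the attacker of differential privacy, and this factor is optimal. For other data, the disagreement ratio determines the worst-case gap.

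The matched results are averages over the true parameter. All our results assume a Gibbs posterior, and we make no claim about SGD. We do not know whether the logarithm in Theorem 3 is necessary.

## A. Derivations

### A.1. Exp-concave losses (Property 2)

We use two classical inequalities.

- *Efron–Stein* (Boucheron et al., 2013, Theorem 3.1). If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$-th one, then $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$.
- *Brascamp–Lieb* (see Bobkov & Ledoux, 2000). If $Q\propto e^{-V}$ on an open convex set and $\nabla^2V\succ0$, then $\mathrm{Var}_Q\,h\le\mathbb E_Q[\nabla h^\top(\nabla^2V)^{-1}\nabla h]$ for every bounded $C^1$ function $h$.

Fix $t$, and let $f=\mathbf 1\{L\le t\}$ and $Z=\mathbb E_Qf$. Let $Z_i$ be the same expectation with $z_i$ removed from $\mathcal T$. Put $V_i=\ell(\cdot,z_i)/T$ and $r_i=e^{V_i}/\mathbb E_Qe^{V_i}$. Then

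$$
c_i:=Z_i-Z=\mathrm{Cov}_Q(f,r_i),\qquad \mathbb E_Q\,r_i^2\le\sup r_i\le e^{B/T}.
$$

Let $M$ be the matrix with columns $\nabla V_1,\dots,\nabla V_n$, and let $V=V_0+V_1+\dots+V_n$. By assumption, $\nabla^2V\succeq\rho T\,MM^\top$. Hence $M^\top(\nabla^2V)^{-1}M\preceq I/(\rho T)$. For $h=\sum_ic_ir_i$, we have $\nabla h=Mv$ with $v_i=c_ir_i$. The Brascamp–Lieb inequality gives

$$
\mathrm{Var}_Q\,h\le K\sum_ic_i^2,\qquad K=\frac{e^{B/T}}{\rho T}.
$$

Since $\sum_ic_i^2=\mathrm{Cov}_Q(f,h)$, the Cauchy–Schwarz inequality yields $\sum_ic_i^2\le K\,\mathrm{Var}_Qf$. By Efron–Stein, $\mathrm{Var}\,Z\le K\,\mathbb E\,\mathrm{Var}_Qf$. Therefore

$$
\mathbb P(L\le t<L')=\mathrm{Var}\,Z+\mathbb E\,\mathrm{Var}_Qf\le(1+K)\,\mathbb E\,\mathrm{Var}_Qf=(1+K)\,\mathbb P(L\le t<L''). \qquad ∎
$$

### A.2. The factor 2 in advantage (Theorem 5a)

Fix $K\ge2$ and $\eta\in(0,1)$. Let $n$ be large and $\gamma=n^{-2/3}$. The parameter is $\theta=(k,u_1,\dots,u_{K-1})$, with independent uniform coordinates $k\in\{1,\dots,K\}$ and $u_j\in\{1,\dots,n\}$. A sample $z=(x,y)$ is generated as follows.

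- Each value $x=j\in\{1,\dots,K-1\}$ has probability $\log(1/\eta)/n$, and then $y=(\mathbf 1\{k\le j\},u_j)$. We say that this sample *cuts* the edge $\{j,j+1\}$ of the path on $\{1,\dots,K\}$.
- Otherwise $x=0$, and $y=\pm1$ has probability $(1+\gamma ky)/2$.

An attacker who observes $O$ has optimal advantage $\frac12\mathbb E_0\big|\mathbb E_0[\Lambda-1\mid O]\big|$, where $\Lambda=e^{\tau-L(\theta)}$. Candidates with $x\ne0$ contribute $O(1/n)=o(\gamma)$. For $x=0$, writing $\bar k$ for the mean of $k$ under $Q$,

$$
\Lambda-1=\frac{1+\gamma ky}{1+\gamma\bar ky}-1=\gamma y(k-\bar k)+O(\gamma^2).
$$

Let $n\to\infty$. Up to a constant, the training samples with $x=0$ add $\gamma k\sum_iy_i+O(n\gamma^2)$ to the log-likelihood, which tends to 0 in probability. Hence $(k^*,k,\bar k)$ converges in law under $\mathbb P_0$. In the limit, $k^*$ is uniform, and each edge is independently uncut with probability $\eta$. Then $k$ is uniform on the component of $k^*$, and $\bar k$ is the midpoint of that component.

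With probability at least $1-K/n$, the cut edges are exactly those with $u_j=u_j^*$. The white-box attacker therefore knows $\bar k$ up to $o(1)$. The black-box attacker learns $k$ from the loss, and given $(k^*,k)$ its other observations are independent of $\bar k$. With expectations taken in the limit model,

$$
\frac{2A_{\rm wb}}\gamma\to\mathbb E|k-\bar k|,\qquad
\frac{2A_{\rm bb}}\gamma\to\sum_{a,b}\Big|\mathbb E\big[(k-\bar k)\,\mathbf 1\{k^*=a,\ k=b\}\big]\Big| .
$$

Up to $O(\eta^2)$, only configurations with exactly one uncut edge contribute. Each of the $K-1$ edges gives four pairs $(a,b)$. Each pair contributes $\pm\eta/(4K)$, with sign $+$ when $b$ is the upper end of the edge. The first limit is thus $\eta(K-1)/K+O(\eta^2)$.

In the second limit, the two contributions to $(a,a)$ cancel for $1<a<K$. This leaves $2K$ terms, with total $\eta/2+O(\eta^2)$. As $\eta\to0$, the ratio tends to $2(K-1)/K$, which exceeds $c$ for large $K$. ∎

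### A.3. The factor 2 in $\epsilon$ (Theorem 5b)

Let $\theta$ be uniform on $\{\pm1\}$, and let $p_\theta(z)=e^{\gamma\theta z}/(2\cosh\gamma)$ for $z=\pm1$. If $S$ denotes a sum of $n$ fair signs, then

$$
\mathbb P_m(\theta\ne\theta^*\mid\theta^*,z)=\frac{e^{-m\gamma\theta^*z}}{2\cosh^n\gamma}\;\mathbb E\,\mathrm{sech}\big(\gamma(S+mz)\big).
$$

For every real $x$,

$$
\frac{\mathrm{sech}(x+\gamma)+\mathrm{sech}(x-\gamma)}{2\,\mathrm{sech}\,x}=\frac{\cosh\gamma\,\cosh^2x}{\cosh^2x+\sinh^2\gamma}\in\Big[\frac1{\cosh\gamma},\ \cosh\gamma\Big].
$$

Since $S$ is symmetric, the white-box log-likelihood ratio on $\{\theta\ne\theta^*\}$ is at most $\epsilon:=\gamma+\gamma^2/2$ in absolute value. On $\{\theta=\theta^*\}$ it tends to 0 as $n\to\infty$, because both conditional probabilities tend to 1. For large $n$, white-box attacks, and hence black-box attacks, are $(\epsilon,0)$-bounded.

When all samples equal $1$ and $\theta=-1$, the informed likelihood ratio is $e^{-\gamma}\cosh(\gamma n)/\cosh(\gamma(n+1))$, which tends to $e^{-2\gamma}$. For small $\gamma$, we have $2\gamma>c\epsilon$. ∎

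### A.4. Low false positive rates (Theorem 5c)

Let $n=1$, and let $\theta$ be a uniform function from $\{1,\dots,N\}$ to itself. With probability $1/2$, a sample is the whole table of $\theta$. Otherwise it is a pair $(x,\theta(x))$ with $x$ uniform.

For a member, $L(\theta)=L(\theta^*)$ almost surely. For a non-member, this equality has probability at least $1/2$ given $(\theta^*,z)$, since $\theta=\theta^*$ whenever $\mathcal T$ is the table. Every black-box attack thus has $\mathrm{TPR}\le2\,\mathrm{FPR}$.

The white-box attack answers "member" if $z$ is a pair $(x,y)$, $\theta(x)=y$ and $\theta\ne\theta^*$. Its false positive rate is at most $2/N$, and its true positive rate tends to $1/4$ as $N\to\infty$. ∎

### A.5. Gaussian data (Theorem 6a)

As in Haghifam et al. (2025), we hide the signal behind a direction of high variance. Let $d=n^2$, $T=1$, $\pi=\mathcal N(0,I_{d+1})$ and $\ell(\theta,z)=-\langle\theta,z\rangle$. Let $\mathcal D=\mathcal N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(1,b^2/d,\dots,b^2/d)$, and write $z=(v,\tilde z)\in\mathbb R\times\mathbb R^d$.

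Given $z$ and $m$, the parameters follow $\mathcal N(mz,C)$ with $C=I+n\Sigma$. Both attackers therefore test between two Gaussians of equal covariance. Their advantage is $\mathbb P(|\mathcal N(0,1)|\le\Delta/2)$, where the respective separations satisfy

$$
\Delta_{\rm wb}^2=z^\top C^{-1}z\ge\frac{\|\tilde z\|^2}{1+b^2/n},\qquad
\Delta_{\rm bb}=\frac{\|z\|^2}{\sqrt{z^\top Cz}}\le\frac{\|z\|^2}{\sqrt n\,|v|}.
$$

As $n\to\infty$, the two bounds tend in probability to $b^2$ and $0$. It suffices to take $b$ large, and then $n$ large. ∎

### A.6. Tightness in the disagreement ratio (Theorem 6b)

Let $k=\kappa/8\ge1$, so that $ka\le1/10$, and set $J=\lfloor k\log(1/(3ka))\rfloor\ge1$. Take $n=T=1$. The training sample equals $j\in\{1,\dots,J\}$ with probability $\nu_j\propto(1+1/k)^{-j}$. The normalizing constant is at most $k$, so $\nu_j\ge e^{-j/k}/k\ge3a$.

The prior is uniform on pairs $\theta=(i,b)\in\{1,\dots,J\}\times\{0,1\}$. Sample $j$ has loss $0$ if $i=j$, and $\infty$ otherwise. The candidate is a further point $z$ with loss $l_{i+b}$, where $0=l_1<\dots<l_{J+1}$ are defined by

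$$
\frac1{1+e^{-(l_{j+1}-l_j)}}=\frac12+\frac a{\nu_j}.
$$

For each $j$, including $z$ moves an unconditional probability $a$ from $(j,1)$ to $(j,0)$. Thus $A_{\rm wb}(z)=Ja$. In the law of the loss, these moves telescope into a single move from $l_{J+1}$ to $l_1$. Thus $A_{\rm bb}(z)=a$.

For $t\in[l_j,l_{j+1})$, we have

$$
\mathbb P(L\le t<L'')=\frac{\nu_j}4,\qquad \mathbb P(L\le t<L')\le\sum_{i\ge j}\nu_i\le(k+1)\nu_j .
$$

Both probabilities vanish for other $t$, so $\kappa(z)\le4(k+1)\le\kappa$. Finally, since $\log(1/(3ka))\ge1.2$ and $\log(3e/8)\le0.02$,

$$
Ja\ge\frac{ka}2\log\frac1{3ka}\ge\frac{8ka}{17}\log\frac e{8ka}=\frac{\Phi(\kappa a)}{17}. \qquad ∎
$$
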